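# The Exchange Rate between Lazy and Full Backpropagation in Vertical Federated Adversarial Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical Federated Adversarial Learning (VFAL) spends most of its time generating adversarial examples, because every attack step must travel through the server. Lazy backpropagation replaces some of these full propagations by passes through the clients' bottom models. We determine how much any such replacement can save. Suppose the adversarial loss is strongly concave with condition number $\kappa$, and each client's embedding has at most $m$ coordinates. With a budget of $N\gtrsim\kappa$ passes, the optimal number of full propagations is $\max\{1,\sqrt{\kappa}/N^{\Theta(1/m)}\}$, up to factors polynomial in the total embedding width and in $\log\kappa$. The upper bound comes from a deterministic method for any number of clients. It uses the bottom models as black boxes, and its cost does not depend on the input dimension. The lower bound holds for all randomized algorithms, including those that batch or pipeline their server calls. For constant $m$, polynomially many lazy passes thus reduce the number of full propagations from $\sqrt\kappa$ to $\operatorname{polylog}\kappa$. Once $m$ is logarithmic in the budget, laziness and pipelining together save at most a factor $O(\sqrt{\log\kappa})$ in the worst case.

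## 1 Introduction

In Vertical Federated Learning (VFL), clients hold different features of the same samples. Each client maps its features to an embedding with a *bottom model*, and a server computes the loss with a *top model*. Adversarial training (Madry et al., 2018) makes such a system robust by searching for a worst-case perturbation of every sample. Each step of this search is a *full propagation*: the embeddings go to the server, and the gradient with respect to them, called the *costate*, comes back.

DecVFAL (Anonymous) attacks this cost in two ways. Following YOPO (Zhang et al., 2019), it freezes the costate and takes several *lazy* steps that involve only the bottom models. It also pipelines the remaining modules with delayed gradients. Its experiments report speed-ups of 3 to 10 times. Its analysis, like that of Seidman et al. (2020), treats laziness as a source of error that grows with the number of lazy steps. Neither analysis says what lazy steps could achieve if they were used in the best possible way. This leaves the main question open:

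*How many full propagations can a given number of bottom passes replace?*

The answer is governed by a quantity that appears in neither analysis: the width $m$ of the widest client embedding.

**Contributions.** **(i)** We give a method that divides the number of full propagations of accelerated gradient ascent by any factor $S\le\sqrt\kappa$, up to an overhead polynomial in the total width and in $\log S$. With $C$ clients it uses $(2CS)^{O(m)}$ bottom passes per step (Theorem 1). **(ii)** We prove that the exponential dependence on $m$ is necessary. With $N$ calls in total, no algorithm gains more than a factor $O(\sqrt{\log\kappa})\cdot(N\kappa)^{O(1/m)}$ (Theorem 2). **(iii)** The lower bound counts rounds of server calls, so it also limits decoupled parallel backpropagation (Corollary 2).

## 2 Related Works

**Accelerated Adversarial Training.** FreeAT (Shafahi et al., 2019) and YOPO reuse gradients across attack steps. Decoupled backpropagation (Huo et al., 2018) overlaps the work of different modules. Seidman et al. (2020) and DecVFAL prove convergence of particular lazy schemes up to an error floor. We use their strong concavity assumption and optimize over all schemes.

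**Composite and Vertical Optimization.** Gradient sliding (Lan, 2016; Kovalev et al., 2022) skips calls to the expensive term of a sum, but still pays for the conditioning of that term. Methods for aggregative optimization (Li et al., 2020) and saddle-point methods for VFL (Beznosikov et al., 2026) also depend polynomially on conditioning or accuracy. Distributed cutting-plane methods avoid this dependence (Ghadiri et al., 2024), but they need convexity in the shared variables. Our loss need not be concave or convex in the embeddings.

**Lower Bounds.** Bounds of order $\sqrt\kappa$ are known for feature-partitioned problems (Chen et al., 2017) and, multiplied by the delay, for delayed gradients (Arjevani et al., 2020). Colin et al. (2019) give related bounds for pipelines. These constructions pass high-dimensional vectors between the parties, so they do not address narrow embeddings. We build on the shifted maximum of Nemirovski (1994), on random rotations (Woodworth & Srebro, 2016), and on smoothed maxima (Diakonikolas & Guzmán, 2019; Garg et al., 2021). The new step is to split such a chain across a narrow interface so that every link requires the server.

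**Centerpoints.** Querying a centerpoint (Rado, 1946) is a standard way to discard candidates (Basu & Oertel, 2017). Chen et al. (2024) and Haslebacher et al. (2026) obtain non-Euclidean centerpoints from Brouwer's theorem, and we borrow that idea. Our Lemma 2 finds a centerpoint among points that the clients have already visited, which is what keeps the number of bottom passes bounded.

## 3 Problem Definition

**Notations.** Norms are Euclidean or spectral, $\Pi_X$ is the projection onto $X$, and $s_+=\max\{s,0\}$. Client $c\in\{1,\dots,C\}$ chooses a perturbation $\eta_c$ in a closed convex set $X_c\ni0$, such as an $\ell_\infty$ ball. Its bottom model $h_c$ has values in $\mathbb R^{d_c}$ and Jacobian $J_c$. It may also hold a local term $r_c$, such as a regularizer. We write $X=\prod_cX_c$, $h=(h_1,\dots,h_C)$ and $r=\sum_c r_c$, and $J$ for the Jacobian of $h$. The total and maximal widths are
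$$d=\sum_c d_c,\qquad m=\max_c d_c .$$

**Adversarial Example Generation.** Fix the model parameters and a sample. After a change of sign, the inner problem of VFAL is
$$\min_{\eta\in X}\;F(\eta)=r(\eta)+g(h(\eta)),\tag{3.1}$$
where the server holds $g$. Let $F^*$ be the minimum. A point $\hat\eta\in X$ is *$\varepsilon$-accurate* if $F(\hat\eta)-F^*\le\varepsilon(F(0)-F^*)$.

**Assumption 1.** The maps $r_c,h_c$ are continuously differentiable and $\|J\|\le1$. The gradient $\nabla g$ is $L$-Lipschitz on $\mathbb R^d$. On $X$, the function $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient.

We set $\kappa=L/\mu$. The condition $\|J\|\le1$ fixes the units of the embedding. None of $r$, $h$ and $g$ is assumed convex.

**Cost Model.** In a *bottom call*, every client evaluates $r_c,\nabla r_c,h_c,J_c$ at a point of its choice. A *top call* returns $g$ and $\nabla g$ at a point of $\mathbb R^d$. A full propagation is a top call at $h(\eta)$. A *round* is a batch of top calls, all chosen before any is answered. An *$(M,N)$-algorithm* uses at most $M$ rounds and at most $N$ calls of both kinds in total. Bottom calls are fully adaptive. As usual in oracle complexity, other arithmetic and message lengths are not counted.

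Accelerated projected gradient descent has $M,N=O(\sqrt\kappa\log(2/\varepsilon))$ (Nesterov, 2004).

## 4 Methodology

### 4.1 Revisiting the Frozen Costate

A frozen costate is a single guess at the server's next reply. We let each client follow *every* plausible reply instead. The resulting tree of trajectories is huge, but the server cannot distinguish two points with the same embedding. Such points can be merged, and the surviving list has size exponential only in $d_c$. It then remains to find a good member of the list with few full propagations.

We apply this to the proximal objective
$$P(\eta)=F(\eta)+\tfrac\lambda2\|\eta-y\|^2,\qquad Q=(L+\lambda)/\lambda\ge2,$$
whose minimizer over $X$ is $\eta_y$. The quadratic is absorbed into the $r_c$. Given $x\in X$ and $\rho>0$ with $\|x-\eta_y\|\le\rho$, the goal is a point within $\rho/2$ of $\eta_y$.

Let $X'_c=\{\eta_c\in X_c:\|\eta_c-x_c\|\le\rho\}$ and $X'=\prod_cX_c'$, so that $\eta_y\in X'$. Measure perturbations and embeddings in units of $\sqrt C\rho$, and values in units of $(L+\lambda)C\rho^2$. In these units:

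- $X'$ lies in the unit ball around $x$, and $\|J\|\le1$;
- $\nabla P$ and $\nabla g$ are 1-Lipschitz, and $P$ is $(1/Q)$-strongly convex;
- the target distance is $1/(2\sqrt C)$.

### 4.2 Explore-and-Select Mechanism

Set $\omega=1/(1000CQ^2)$ and $\nu=\omega/\sqrt C$. One full propagation gives $p^\circ=\nabla g(h(x))$. Define the *scores* $s_c=r_c+\langle p_c^\circ,h_c\rangle$ and $s=\sum_cs_c$.

Client $c$ partitions the unit ball around $h_c(x_c)$ into at most $(5/\nu^2)^{d_c}$ *cells* of diameter at most $\nu^2$. It also fixes a $\nu$-net $\mathcal P_c$, of size at most $(3/\nu)^{d_c}$, inside the unit ball around $p^\circ_c$.

**Algorithm 1: Explore and Select**

1. **Explore.** Each client starts with $A_c=\{x_c\}$. For every $a\in A_c$, including points added later, and every $p\in\mathcal P_c$:
   - Make a bottom call at $b=\Pi_{X'_c}\big(a-\nabla r_c(a)-J_c(a)^\top p\big)$.
   - Add $b$ to $A_c$, unless some $a'\in A_c$ has its embedding in the same cell and $s_c(a')\le s_c(b)+\nu^2$.
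2. **Select.** Start with $W=A:=\prod_cA_c$. While $W\neq\emptyset$:
   - Choose $q\in A$ by Lemma 2 and make a full propagation at $q$.
   - Delete every $a\in W$ with $\langle\nabla P(q),a-q\rangle\ge-80Q\omega$.
3. Return the point $q$ from Step 2 with the smallest value of $P$.

**Lazy Exploration.** Let $E_c\supseteq A_c$ be the set of points evaluated by client $c$, and let $E=\prod_cE_c$. A *table* assigns a number $P_a$ and a vector $p_a\in\mathbb R^d$ to each $a\in E$. With $G_a=\nabla r(a)+J(a)^\top p_a$, it must satisfy, for all $a,b\in E$,
$$\tfrac1{2Q}\|b-a\|^2\le P_b-P_a-\langle G_a,b-a\rangle\le\tfrac12\|b-a\|^2,\tag{4.1}$$
$$\|G_a-G_b\|\le\|a-b\|,\qquad\|p_a-p^\circ\|\le1,\tag{4.2}$$
$$\big|(P_b-s(b))-(P_a-s(a))\big|\le\|h(b)-h(a)\|.\tag{4.3}$$

Tables describe the servers that remain plausible after exploration, and they form a convex set. The true values $P(a)$ and $\nabla g(h(a))$ form a table. In particular, (4.3) holds because $g-\langle p^\circ,\cdot\rangle$ is 1-Lipschitz on the unit ball around $h(x)$.

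Call $q\in A$ *nearly minimal* for a table if $P_q\le\min_{a\in A}P_a+\omega^2$.

**Lemma 1. *Exploration covers every plausible server.*** *We have $|E_c|\le(64CQ)^{6d_c+4}$. For any table, every nearly minimal $q$ satisfies*
$$\langle G_q,\xi-q\rangle\ge-16\omega^2-5\omega\|\xi-q\|\ge-26\omega\qquad\text{for all }\xi\in X',\tag{4.4}$$
*and any two nearly minimal points are at distance at most $13Q\omega$.*

**Centerpoint Selection.** The candidates lie in the input space, whose dimension is unbounded, and the available cuts change with the query point. Even so, one of the candidates behaves like a centerpoint in $\mathbb R^d$.

**Lemma 2. *Some explored point is informative.*** *For every nonempty $W\subseteq A$ there is $q\in A$ such that, for every table, at least $|W|/(d+1)$ points $a\in W$ satisfy $\langle G_q,a-q\rangle\ge-80Q\omega$.*

Choosing $q$ requires no further calls. The constraints and cuts involve only the values of $r_c,h_c$ on $E_c$ and inner products among the vectors $a-x_c$, $\nabla r_c(a)$ and the rows of $J_c(a)$. Each client can upload these once, so the clients need not communicate while they explore.

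**Lemma 3. *Halving.*** *In the original units, Algorithm 1 returns a point of $X$ within $\rho/2$ of $\eta_y$. It uses $O(d^2\log(CQ))$ full propagations and at most $(64CQ)^{6m+4}$ bottom calls.*

### 4.3 Acceleration

We place Algorithm 1 inside an accelerated proximal method with the relative error criterion of Monteiro & Svaiter (2013). A relative criterion is essential, because it keeps the number of cells independent of $\kappa$ and $\varepsilon$.

Let $\Phi$ equal $F$ on $X$ and $+\infty$ elsewhere. Put $\alpha=\sqrt{\mu/(\lambda+\mu)}$ and start from $x=z=0$. Each outer step sets $y=(x+\alpha z)/(1+\alpha)$, finds $x^+\in X$ and $v\in\partial\Phi(x^+)$ with
$$\|v+\lambda(x^+-y)\|\le\lambda\|x^+-y\|,\tag{4.5}$$
and sets $z^+=\Pi_X\big((1-\alpha)z+\alpha x^+-(\alpha/\mu)v\big)$.

**Lemma 4. *Outer step.*** *A pair satisfying (4.5) can be found with $\lceil\log_2(72Q^2)\rceil$ runs of Algorithm 1 and three further gradients of $F$. After $k$ outer steps, $x$ is $2(1-\alpha)^k$-accurate.*

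## 5 Convergence Analysis

**Theorem 1.** *Under Assumption 1, for every $S\in[1,\sqrt\kappa]$ and $\varepsilon\in(0,1)$, the method of Section 4 with $\lambda=L/S^2$ finds an $\varepsilon$-accurate point with*
$$M=O\Big(d^2\log^2(2CS)\,\frac{\sqrt\kappa}{S}\,\log\frac2\varepsilon\Big),\qquad N=O\Big(\sqrt\kappa\log\frac2\varepsilon\Big)\,(128CS^2)^{6m+4}.$$
*The method is deterministic, and each round is a single full propagation.*

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge5$, $\kappa\ge3$ and $N\ge1$. Suppose a randomized $(M,N)$-algorithm finds a $\frac14$-accurate point with probability at least $\frac12$ on every instance of Assumption 1 with the given $\kappa$ and widths. Then*
$$M\ \ge\ c_0\sqrt{\frac{\kappa}{\ln\kappa}}\;(N\kappa)^{-14/(m-4)}-2 .$$
*This holds even if $X$ is an $\ell_\infty$ ball and bottom calls outside $X$ are allowed.*

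Let $M^*(N)$ be the least $M$ for which such an algorithm exists.

**Corollary 1. *Exchange rate.*** *There is an absolute constant $a_0$ such that, for $m\ge5$, $\kappa\ge3$ and $N\ge a_0\kappa$,*
$$c_0\sqrt{\frac\kappa{\ln\kappa}}\,N^{-\frac{28}{m-4}}-2\ \le\ M^*(N)\ \le\ O\big(d^2\log^2(C\kappa)\big)\Big(1+\sqrt{C\kappa}\,N^{-\frac1{24m+16}}\Big).$$

The exponent depends on the widest client, and the number of clients costs only a polynomial factor. For example, take $C$ fixed and $m\approx\log^2\kappa$. Every polynomial budget then needs $\Omega(\sqrt{\kappa/\log\kappa})$ rounds, while a quasi-polynomial budget needs only $\operatorname{polylog}\kappa$.

**Corollary 2. *Pipelining.*** *Suppose each top call is answered $\tau$ time units after it is issued, any number of calls may be in flight, and bottom calls take no time. If $m\ge4+\ln(N\kappa)$, then reaching accuracy $\frac14$ with $N$ calls takes worst-case time $\Omega(\tau\sqrt{\kappa/\ln\kappa})$ as $\kappa\to\infty$.*

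Accelerated gradient descent with ordinary, locked backpropagation already takes time $O(\tau\sqrt\kappa)$. Corollary 2 covers module-wise delays as in DecVFAL: place $g$ in the last module and let the intermediate modules be identities.

Theorem 1 has no error floor. In the analysis of Sinha et al. (2018), inexact attacks add a term proportional to their suboptimality. Taking $\varepsilon=1/\mathcal K$ there preserves the $O(1/\sqrt{\mathcal K})$ rate over $\mathcal K$ training iterations.

**Proof Sketch.** For Lemma 2, suppose that every candidate had a table giving an uninformative reply there. Brouwer's theorem yields a mixture of these tables that is nearly minimized at exactly the candidates it mixes. By Carathéodory's theorem, its gradient at such a candidate is an average of only $d+1$ uninformative gradients. These share a descent direction, which contradicts near-minimality.

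For Theorem 2, we build a convex chain in which each link opens only inside a thin cone around a secret key. The bottom model routes the current link through the embedding, and only the server knows its key. Guessing a key takes exponentially many trials, so each link costs a round. Appendices A and B give the full proofs.

## 6 Conclusions

Up to polynomial factors in the width and logarithmic factors, $N$ bottom passes reduce the number of full propagations by a factor $N^{\Theta(1/m)}$, until only polylogarithmically many remain. The constants in the two exponents differ, and finding the exact one remains open. These are worst-case statements about calls to the models. They do not contradict measured speed-ups on particular networks, and Algorithm 1 is not a practical method, since its messages and its selection step are large. They do show that a guaranteed speed-up beyond $O(\sqrt{\log\kappa})$, for wide embeddings and moderate budgets, needs assumptions beyond smoothness and strong concavity.

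## References

Anonymous. Accelerate vertical federated adversarial learning with dual-level decoupled backpropagation. Manuscript under review.

Y. Arjevani, O. Shamir, and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020.

A. Basu and T. Oertel. Centerpoints: A link between optimization and convex geometry. *SIAM J. Optim.*, 2017.

A. Beznosikov et al. Exploring new frontiers in vertical federated learning: The role of saddle point reformulation. arXiv:2602.15996, 2026.

X. Chen, Y. Li, and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *STOC*, 2024.

Z. Chen, L. Luo, and Z. Zhang. Communication lower bounds for distributed convex optimization: Partition data on features. *AAAI*, 2017.

I. Colin, L. Dos Santos, and K. Scaman. Theoretical limits of pipeline parallel optimization and application to distributed deep learning. *NeurIPS*, 2019.

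J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.

A. Garg, R. Kothari, P. Netrapalli, and S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. *NeurIPS*, 2021.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

S. Haslebacher, J. Lill, P. Schnider, and S. Weber. Query-efficient fixpoints of $\ell_p$-contractions. arXiv:2503.16089, journal version 2026.

Z. Huo, B. Gu, Q. Yang, and H. Huang. Decoupled parallel backpropagation with convergence guarantee. *ICML*, 2018.

D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. *NeurIPS*, 2022.

G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.

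X. Li, L. Xie, and Y. Hong. Distributed aggregative optimization over multi-agent networks. arXiv:2005.13436, 2020.

A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

R. Rado. A theorem on general measure. *J. London Math. Soc.*, 1946.

J. Seidman, M. Fazlyab, V. Preciado, and G. Pappas. Robust deep learning as optimal control: Insights and convergence guarantees. *L4DC*, 2020.

A. Shafahi et al. Adversarial training for free! *NeurIPS*, 2019.

A. Sinha, H. Namkoong, and J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.

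B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

D. Zhang, T. Zhang, Y. Lu, Z. Zhu, and B. Dong. You only propagate once: Accelerating adversarial training via maximal principle. *NeurIPS*, 2019.

## A Proof of the Upper Bound

### A.1 Proof of Lemma 1

*Size.* Let $P^c$ be $P$ as a function of block $c$, with the other blocks fixed at $x$, and let $\xi$ minimize it over $X_c'$. Consider a generated point $b=\Pi_{X_c'}(a-\hat G)$, where $\hat G$ is the guessed gradient. The guessed and true costates both lie within 1 of $p_c^\circ$, so $\|\hat G-\nabla P^c(a)\|\le2$. The projection inequality gives $\langle\hat G,b-\xi\rangle\le\langle a-b,b-\xi\rangle$. By smoothness and convexity,
$$P^c(b)-P^c(\xi)\le\langle\nabla P^c(a),b-\xi\rangle+\tfrac12\|b-a\|^2\le\tfrac12\|a-\xi\|^2+2\|b-\xi\|\le6 .$$
By smoothness of $g$, the difference $P^c-s_c$ stays within $\frac12$ of a constant. The scores of generated points therefore lie in an interval of length 7.

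Each addition to an occupied cell lowers its best score by more than $\nu^2$. Hence $|A_c|\le9\nu^{-2}(5/\nu^2)^{d_c}$. Since $1/\nu\le1000(CQ)^2$,
$$|E_c|\le1+|A_c||\mathcal P_c|\le10\nu^{-2}(15/\nu^3)^{d_c}\le(64CQ)^{6d_c+4}.$$

*Stationarity.* Fix a table and a nearly minimal $q$. By (4.2), some $\hat p\in\prod_c\mathcal P_c$ satisfies $\|\hat p-p_q\|\le\omega$. Put
$$\hat G=\nabla r(q)+J(q)^\top\hat p,\qquad b=\Pi_{X'}(q-\hat G)\in E,\qquad u=b-q,\qquad t=-\langle\hat G,u\rangle .$$
The projection inequality reads
$$\langle\hat G+u,\xi-b\rangle\ge0\qquad(\xi\in X').\tag{A.1}$$
Taking $\xi=q$ gives $\|u\|^2\le t$. By (4.1), $P_b\le P_q-t/2+\omega\sqrt t$.

The merging rule provides $a'\in A$ with $s(a')\le s(b)+\omega^2$ and $\|h(a')-h(b)\|\le\omega^2$. By (4.3),
$$P_b\ge P_{a'}-2\omega^2\ge P_q-3\omega^2 .$$
Thus $t/2-\omega\sqrt t\le3\omega^2$, which implies $\sqrt t\le4\omega$. Now (A.1) gives
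$$\langle\hat G,\xi-q\rangle\ge-t-\langle u,\xi-q\rangle\ge-16\omega^2-4\omega\|\xi-q\|.$$
Since $\|\hat G-G_q\|\le\omega$ and $\|\xi-q\|\le2$, we obtain (4.4).

*Proximity.* Let $q,q'$ be nearly minimal and put $\delta=\|q-q'\|$. By (4.1) and (4.4), $\delta^2/(2Q)\le17\omega^2+5\omega\delta$. This forces $\delta\le13Q\omega$. ∎

### A.2 Proof of Lemma 2

Suppose the lemma fails. Then each $q\in A$ has a table, marked by the superscript $q$, for which the set
$$B_q=\{a\in W:\langle G^q_q,a-q\rangle\ge-80Q\omega\}$$
has fewer than $|W|/(d+1)$ elements.

For a probability vector $w$ on $A$, let the superscript $w$ mark the $w$-average of these tables, which is again a table. Map $w$ to the probability vector with entries proportional to
$$\big(\omega^2-P^w_q+\min_{a\in A}P^w_a\big)_+,\qquad q\in A.$$
These entries are continuous in $w$ and sum to at least $\omega^2$. Brouwer's theorem therefore gives a fixed point $w$. Every point of its support is nearly minimal for the table $w$.

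Fix $q_0$ in the support. All the vectors $G^q_{q_0}$ lie in the affine space $\nabla r(q_0)+J(q_0)^\top\mathbb R^d$, of dimension at most $d$. By Carathéodory's theorem, $G^w_{q_0}$ is a convex combination of the $G^q_{q_0}$ with $q$ in a subset $I$ of the support, where $|I|\le d+1$.

The sets $B_q$, $q\in I$, cannot cover $W$, so pick $a\in W$ outside all of them. For $q\in I$,
$$\langle G^q_{q_0},a-q_0\rangle=\langle G^q_q,a-q\rangle+\langle G^q_{q_0}-G^q_q,a-q\rangle+\langle G^q_{q_0}-G^w_{q_0},q-q_0\rangle+\langle G^w_{q_0},q-q_0\rangle .$$
The first term is below $-80Q\omega$. By (4.2) and Lemma 1, the second and third are each at most $2\|q-q_0\|\le26Q\omega$. By (4.1), the fourth is at most $P^w_q-P^w_{q_0}\le\omega^2$. The sum is therefore below $-27\omega$.

Averaging over $I$ gives $\langle G^w_{q_0},a-q_0\rangle<-27\omega$, which contradicts (4.4). ∎

### A.3 Proof of Lemma 3

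Apply Lemma 2 to the true table. Step 2 ends after at most $1+(d+1)\ln|A|$ iterations, and $\ln|A|\le10d\ln(64CQ)$ by Lemma 1. The clients explore in parallel, so Lemma 1 also bounds the bottom calls.

Let $a^*$ minimize $P$ over $A$. By (4.4) and convexity, $P(a^*)\le P(\eta_y)+26\omega$. When $a^*$ is deleted at a point $q$, convexity gives $P(q)\le P(a^*)+80Q\omega$. The output is thus within $106Q\omega$ of the optimal value. By strong convexity, its squared distance from $\eta_y$ is at most $212Q^2\omega\le1/(4C)$. ∎

### A.4 Proof of Lemma 4

We return to the original units. Let $\Lambda=L+\lambda$ and $T(\eta)=\Pi_X(\eta-\nabla P(\eta)/\Lambda)$. On $X$, this map is 2-Lipschitz and fixes $\eta_y$. The vector
$$e(\eta)=\Lambda(\eta-T(\eta))-\nabla P(\eta)+\nabla P(T(\eta))$$
is a subgradient at $T(\eta)$ of $P$ restricted to $X$, and $\|e(\eta)\|\le2\Lambda\|\eta-T(\eta)\|$. These facts and $\lambda$-strong convexity give
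$$\tfrac13\|\eta-T(\eta)\|\le\|\eta-\eta_y\|\le3Q\|\eta-T(\eta)\|.$$

Put $\Delta=\|y-\eta_y\|$. The computable radius $\rho=3Q\|y-T(y)\|$ lies in $[\Delta,9Q\Delta]$. Starting from $y\in X$, the stated number of halvings yields $\hat x$ with $\|\hat x-\eta_y\|\le\Delta/(8Q)$. If $\rho=0$, take $\hat x=y$.

Set $x^+=T(\hat x)$ and $v=e(\hat x)-\lambda(x^+-y)\in\partial\Phi(x^+)$. Then $\|e(\hat x)\|\le\frac34\lambda\Delta$ and $\|x^+-y\|\ge\frac34\Delta$, which proves (4.5).

Squaring (4.5) gives $\langle v,x^+-y\rangle\le-\|v\|^2/(2\lambda)$. Let $\eta^*$ minimize $F$, and put $\mathcal E=F(x)-F^*+\frac\mu2\|z-\eta^*\|^2$. Strong convexity and nonexpansiveness of the projection give, respectively,
$$F(x^+)-F^*\le(1-\alpha)\big(F(x)-F^*+\langle v,x^+-x\rangle\big)+\alpha\langle v,x^+-\eta^*\rangle-\tfrac{\alpha\mu}2\|x^+-\eta^*\|^2,$$
$$\tfrac\mu2\|z^+-\eta^*\|^2\le\tfrac{(1-\alpha)\mu}2\|z-\eta^*\|^2+\tfrac{\alpha\mu}2\|x^+-\eta^*\|^2-\alpha\langle v,(1-\alpha)z+\alpha x^+-\eta^*\rangle+\tfrac{\alpha^2}{2\mu}\|v\|^2 .$$
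Adding them and using $\alpha^2/\mu=(1-\alpha^2)/\lambda$,
$$\mathcal E^+\le(1-\alpha)\mathcal E+(1-\alpha^2)\langle v,x^+-y\rangle+\tfrac{\alpha^2}{2\mu}\|v\|^2\le(1-\alpha)\mathcal E .$$
Initially $\mathcal E\le2(F(0)-F^*)$. ∎

### A.5 Proof of Theorem 1

With $\lambda=L/S^2\ge\mu$ we have $2\le Q\le2S^2$ and $\alpha\ge S/\sqrt{2\kappa}$. By Lemma 4, it suffices to run Algorithm 1
$$O\big((\sqrt\kappa/S)\log(2S)\log(2/\varepsilon)\big)$$
times. Multiply by the costs in Lemma 3. For the bound on $N$, use $\log(2S)=O(S)$. The top calls are absorbed because $d\le Cm$. ∎

## B Proof of the Lower Bound

Symbols in this appendix are independent of those in Section 4. Only the widest client is used, and $\eta\in\mathbb R^D$ denotes its perturbation. Every other client gets $h_c=0$ and $r_c=\frac\mu2\|\eta_c\|^2$. All $O(\cdot)$ constants are absolute.

### B.1 Construction

For a small absolute constant $c_1\le1$, set
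$$k=\Big\lfloor\frac{m-1}2\Big\rfloor,\qquad\theta=\tfrac12(100N\kappa)^{-\frac1{k-1}},\qquad\beta=\frac{\theta^2}6,\qquad\ell=\Big\lfloor c_1\theta^7\sqrt{\kappa/\ln\kappa}\Big\rfloor .$$
Since $k-1\ge(m-4)/2$, it suffices to prove $M\ge\ell$ whenever $\ell\ge2$. Put
$$t=13\ell/\beta,\qquad R=1+t\sqrt\ell+12\ell,\qquad\mu=6/t^2,\qquad X=[-R,R]^D .$$
Any other radius is obtained by rescaling.

Draw a uniformly random matrix $[U_1\cdots U_\ell]$ with orthonormal columns, where $U_j\in\mathbb R^{D\times k}$. Independently, draw uniform unit vectors $v_j$ (*keys*) and $w_j$ (*addresses*) in $\mathbb R^k$. Call the draw *separated* if all addresses are more than $2\theta$ apart.

**A smooth maximum.** Let $\psi$ be the convex $C^1$ function that vanishes on $(-\infty,-1]$ and has
$$\psi'(s)=\frac{\ell^{s+1}-1}{\ell-1}\ \text{ on }[-1,0],\qquad\psi'=1\ \text{ on }[0,\infty).$$
Put $\operatorname{sm}(u,y)=u+\psi(y-u)$. This function is convex and nondecreasing in both arguments, and
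$$\max\{u,y\}\le\operatorname{sm}(u,y)\le\max\{u,y+1\}.$$
It equals $u$ if $y\le u-1$, and it equals $y+\psi(0)$ if $y\ge u$.

**The loss.** Define
$$x_j=U_j^\top\eta,\qquad n_j=\sqrt{1+\|x_j\|^2},\qquad\varphi_j=n_j-(1+\beta)\langle v_j,x_j\rangle\le3n_j,$$
$$u_1=\sqrt{1+\|\eta\|^2}-R,\qquad u_{j+1}=\operatorname{sm}(u_j,\varphi_j)+6,\qquad F=u_{\ell+1}+\tfrac\mu2\|\eta\|^2 .$$
All $\varphi_j$ and $u_j$ are convex and 3-Lipschitz.

Put $\bar u_j=\operatorname{sm}(u_j,-1)\ge\max\{u_j,-1\}$. If $u_j\ge0$ then $\bar u_j=u_j$, and otherwise $\bar u_j\le0$. Hence
$$\operatorname{sm}(u_j,\varphi_j)=\bar u_j+\psi(\varphi_j-\bar u_j)\qquad\text{whenever }\varphi_j\ge0.\tag{B.1}$$

**The bottom model.** With empty maxima equal to 0, define
$$o_j=\Big(\min\Big\{5n_j-\bar u_j,\ \frac{6\varphi_j}\beta\Big\}\Big)_+,\qquad e_j=\Big(o_j-\frac\beta{108}\max_{i<j}o_i-\frac{108}\beta\max_{i>j}o_i\Big)_+ .$$
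At most one $e_j$ is positive at any point. Indeed, $e_i,e_j>0$ with $i<j$ would give both $o_i>108o_j/\beta$ and $o_j>\beta o_i/108$.

Each $e_j$ is $O(\beta^{-2})$-Lipschitz. Convolve it with a fixed smooth probability kernel of radius $\sigma\le\beta/100$, small enough that the result $\tilde e_j$ satisfies $|\tilde e_j-e_j|\le\frac1{16}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 up to $\frac1{16}$ and to 1 from $\frac18$ on. Define
$$\gamma_j=\chi(\tilde e_j/n_j),\qquad\pi_j=(x_j,\ \bar u_j,\ n_jw_j)\in\mathbb R^{2k+1},\qquad h=\sum_j\gamma_j\pi_j .$$
Since $n_j\ge1$,
$$\gamma_j>0\ \Rightarrow\ e_j>0\ \Rightarrow\ -1\le\bar u_j<5n_j,\qquad\quad e_j\ge n_j/4\ \Rightarrow\ \gamma_j=1.\tag{B.2}$$
In particular, at most one gate $\gamma_j$ is positive. If $m>2k+1$, pad $h$ with a zero coordinate.

**The top model.** Fix smooth functions $\chi_1,\chi_2,\chi_3$ with values in $[0,1]$ such that:

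- $\chi_1$ is 0 up to $\frac23$ and 1 from 1 on;
- $\chi_2$ is 1 up to 6 and 0 from 7 on;
- $\chi_3$ is 1 up to $\frac12$ and 0 from 1 on.

For $(x,u,w)\in\mathbb R^k\times\mathbb R\times\mathbb R^k$, let
$$g_j(x,u,w)=\chi_1(\|w\|)\,\chi_2\Big(\frac{\|(x,u)\|}{\|w\|}\Big)\,\chi_3\Big(\frac1\theta\Big\|\frac w{\|w\|}-w_j\Big\|\Big)\,\psi\big(\|w\|-(1+\beta)\langle v_j,x\rangle-u\big),$$
with $g_j=0$ when $w=0$. Finally, put $g=\sum_jg_j$ and $r=F-g\circ h$.

### B.2 Lemmas

**Lemma 5. *The instance is admissible.*** *After a fixed rescaling of the embedding, every separated draw satisfies Assumption 1 with $L=\kappa\mu$. Moreover, no point with $F>0$ is $\frac14$-accurate.*

*Proof.* The function $F$ is $\mu$-strongly convex by construction. Restrict it to a unit-speed line and put $s_j=\varphi_j-u_j$, so that $|s_j'|\le6$. Since $\psi''\le(\psi'+\frac1{\ell-1})\ln\ell$, almost everywhere on the line
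$$u_{j+1}''\le(1-\psi'(s_j))\,u_j''+\psi'(s_j)\,\varphi_j''+36\Big(\psi'(s_j)+\frac1{\ell-1}\Big)\ln\ell .$$
We have $u_1'',\varphi_j''\le1$ and $\sum_j\psi'(s_j)\prod_{i>j}(1-\psi'(s_i))\le1$. Unrolling the recursion gives $u''_{\ell+1}\le1+108\ln\ell$. So $\nabla F$ is $O(\ln\ell)$-Lipschitz.

The maps $h$ and $r$ are $C^1$. We have $\|\nabla\gamma_j\|=O(\beta^{-2}/n_j)$, and $\nabla\gamma_j=0$ wherever $\gamma_j=0$. Wherever $\gamma_j>0$, (B.2) gives $\|\pi_j\|\le6n_j$. As at most one gate is positive, the Jacobian of $h$ has norm at most a constant $K=O(\beta^{-2})$, and we may take $K\ge1$.

On the support of $g_j$ we have $\|w\|\ge\frac23$. There the product of the cutoffs has first derivative $O(1/(\theta\|w\|))$ and second derivative $O(1/(\theta\|w\|)^2)$. The factor involving $\psi$ has value $O(\|w\|)$, gradient $O(1)$, and a locally $O(\ln\ell)$-Lipschitz gradient. The supports of the $g_j$ are disjoint, so $\nabla g$ is $O(\theta^{-2}\ln\ell)$-Lipschitz.

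Replace $h$ by $h/K$ and $g$ by $g(K\,\cdot)$. Both smoothness constants, divided by $\mu$, are then
$$O(\beta^{-6}\theta^{-2}\ell^2\ln\ell)=O(\theta^{-14}\ell^2\ln\kappa).$$
This is at most $\kappa$ if $c_1$ is small enough.

For the last claim, take $\eta^\circ=t\sum_jU_jv_j\in X$. At this point $\varphi_j+1\le2-13\ell\le-12\ell$ and $u_1\le-12\ell$. Hence
$$F^*\le-12\ell+6\ell+3\ell=-3\ell .$$
Also $F(0)\le2+6\ell\le7\ell$. A point with $F>0$ therefore has gap greater than $|F^*|\ge\frac3{10}(F(0)-F^*)$. ∎

The rescaling is public and carries no information, so we ignore it from now on. Let
$$I_j=(U_1,\dots,U_j;\ w_1,\dots,w_j;\ v_1,\dots,v_{j-1}).$$
Define $h^{(j)}$ in the same way as $h$, but with $o_j$ replaced by $(5n_j-\bar u_j)_+$ and with $o_i$ replaced by 0 for $i>j$. Put
$$r^{(j)}=\bar u_j+6(\ell+1-j)+\tfrac\mu2\|\eta\|^2-\sum_{i<j}g_i\circ h^{(j)} .$$
Both functions are determined by $I_j$. In particular, they do not involve the key $v_j$.

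Call $\eta$ *$j$-typical* if
$$\langle v_j,x_j\rangle\le(1-3\beta)\|x_j\|\qquad\text{and}\qquad\|x_i\|\le\frac{\|\eta\|}{20R}\ \text{ for all }i>j .$$

**Lemma 6. *Bottom calls do not reveal the current key.*** *For a separated draw, $(r,h)=(r^{(j)},h^{(j)})$ and $F>0$ in a neighborhood of every $j$-typical point.*

*Proof.* At a $j$-typical point, $\varphi_j\ge2\beta n_j$. Since $\|\eta\|\le R+(u_1)_+$, also $n_i\le1.05+(u_1)_+/20$ for $i>j$. By Lipschitz continuity, throughout the ball of radius $2\sigma$ around the point,
$$\varphi_j\ge\beta n_j>0,\qquad n_i\le1.1+(u_1)_+/10\quad(i>j).$$

*Later links are inactive.* In this ball, for $i>j$ we have $u_i\ge(u_1)_++6\ge5n_i$. Hence $o_i=0$ and $\varphi_i\le u_i-1$. With (B.1), this gives
$$F=\bar u_j+\psi(\varphi_j-\bar u_j)+6(\ell+1-j)+\tfrac\mu2\|\eta\|^2>0.\tag{B.3}$$
Moreover $6\varphi_j/\beta\ge6n_j\ge5n_j-\bar u_j$, so $o_j=(5n_j-\bar u_j)_+$. Thus $h=h^{(j)}$ on the ball of radius $\sigma$, and there $\gamma_i=0$ for $i>j$.

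By separation, $g_i(h)=0$ whenever $\gamma_i=0$. In view of (B.3), it remains to show on this smaller ball that
$$g_j(h)=\psi(\varphi_j-\bar u_j).\tag{B.4}$$

*Case $\bar u_j\le4.5n_j$.* Then $o_j\ge n_j/2$. For $i<j$ we have $\varphi_i\le u_j\le\bar u_j$, so $o_i\le27n_j/\beta$. Hence $e_j\ge n_j/4$. By (B.2), $\gamma_j=1$ and $h=\pi_j$. All three cutoffs equal 1 at $\pi_j$, which gives (B.4).

*Case $\bar u_j>4.5n_j$.* Then $\varphi_j-\bar u_j\le-1.5n_j$, so the right side of (B.4) vanishes. If $\gamma_j=0$, so does the left side. Otherwise $h=\gamma_j\pi_j$, whose last component has norm $\|w\|=\gamma_jn_j$. If $\|w\|\le\frac23$, the cutoff $\chi_1$ vanishes. If $\|w\|>\frac23$, the argument of $\psi$ is $\gamma_j(\varphi_j-\bar u_j)\le-1.5\|w\|<-1$. In both cases $g_j(h)=0$. ∎

### B.3 Proof of Theorem 2

Suppose $M\le\ell-1$. *Phase $j$* consists of the bottom calls made after round $j-1$ and before round $j$, together with round $j$ itself. Treat the output as one more bottom call. It belongs to a phase $j\le\ell$.

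Consider a simulated run. In phase $j$, answer bottom calls with $(r^{(j)},h^{(j)})$ and top calls with $\sum_{i\le j}g_i$. Stop the run if it would exceed its budget.

In this run, the event that a given call belongs to phase $j$, and the point of that call, are determined by $I_j$ and the algorithm's coins. Given these, $v_j$ and the addresses $w_i$ with $i>j$ are uniform. Each $U_i$ with $i>j$ is a uniform frame in the orthogonal complement of $U_1,\dots,U_j$.

A uniform unit vector in $\mathbb R^k$ lies within distance $s\le1$ of a fixed unit vector with probability at most $s^{k-1}$. We use this to bound the first three of the following bad events.

1. *The draw is not separated.* This has probability at most $\ell^2(2\theta)^{k-1}\le0.01$.
2. *A top call $(x,u,w)$ in some phase $j$ has $w\neq0$ and $\big\|w/\|w\|-w_i\big\|\le\theta$ for some $i>j$.* This has probability at most $N\ell\theta^{k-1}\le0.01$.
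3. *A bottom call in some phase $j$ has $\langle v_j,x_j\rangle>(1-3\beta)\|x_j\|$.* Then $v_j$ lies within $\theta$ of $x_j/\|x_j\|$. This has probability at most $(N+1)\theta^{k-1}\le0.01$.
4. *A bottom call in some phase $j$ has $\|x_i\|>\|\eta\|/(20R)$ for some $i>j$.* The conditional mean of $\|x_i\|^2$ is at most $k\|\eta\|^2/(D-k\ell)$. By Markov's inequality, this event has probability at most $400R^2k\ell(N+1)/(D-k\ell)$. Choose $D$ so that this is at most $0.01$.

Suppose none of these events occurs. Then every bottom call in phase $j$ is $j$-typical, and every top call in phase $j$ misses the supports of the $g_i$ with $i>j$. By Lemma 6 and induction on the calls, the real run coincides with the simulated run. Its output has $F>0$, so it is not $\frac14$-accurate by Lemma 5.

With probability at least $0.96$, therefore, the draw is separated and the algorithm fails. Hence some fixed separated draw makes the algorithm fail with probability at least $0.96$. By Lemma 5 that draw is an admissible instance, a contradiction. ∎

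### B.4 Proofs of the Corollaries

*Corollary 1.* For the lower bound, use $N\kappa\le N^2$ in Theorem 2.

For the upper bound, put $S_0=N^{1/(24m+16)}/\sqrt{128C}$. If $S_0\ge1$, apply Theorem 1 with $S=\min\{S_0,\sqrt\kappa\}$ and $\varepsilon=\frac14$. It makes $O(\sqrt\kappa)\sqrt N$ calls, which is at most $N$ when $a_0$ is large enough. If $S_0<1$, accelerated gradient descent already meets the bound. ∎

*Corollary 2.* Divide time into half-open windows of length $\tau$. No top call is answered within its own window, so the calls of a window can be postponed to its end and made as one round. An algorithm that finishes by time $T$ therefore needs at most $T/\tau$ rounds. Apply Theorem 2, noting that $(N\kappa)^{14/(m-4)}\le e^{14}$. ∎
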